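# Escaping Stochastic Trapping by Repeating Examples in On-line Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hebbian Independent Component Analysis (ICA) rule which uses each example once needs about $N^3$ iterations to find a symmetric source in $N$ dimensions. This paper asks how far that time can be reduced by presenting each example several times in succession, with learning rates of either sign chosen before the example is seen. The data contain one bounded symmetric source of non-zero kurtosis and $N-1$ Gaussian sources, and the weights are normalised once per example. The answer depends on the non-linearity. A linear unit finds the source in $O(N^2\log N)$ iterations using two or three presentations, and no non-linearity improves on this order. For a sigmoid such as $\tanh$, with negative kurtosis and learning rates no lower than $-1/N$, the optimal escape time is $\Theta(N^{5/2}\log N)$ iterations. In this case there is a threshold at order $\sqrt N$ presentations, across which the number of examples required falls from at least $N^{3-o(1)}$ to $O(N^2\log N)$. The cubic non-linearity requires at least $N^{3-o(1)}$ examples whatever the learning rates and however many presentations are made.

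## 1 Introduction

Independent component analysis seeks projections of the data which recover statistically independent sources. One of the simplest on-line methods is the Hebbian rule of Hyvärinen and Oja (1998), in which a weight changes in proportion to its input multiplied by a function $\phi$ of the output. The usual choices are $\phi(y)=y^3$ and $\phi(y)=\tanh y$.

Rattray (2002) found that the fluctuations of this rule stabilise an uninformative state near the initial conditions. For a symmetric source in $N$ dimensions, escape requires a learning rate $O(N^{-2})$ and takes of order $N^3$ iterations. The choice between the two usual non-linearities affects only the constants. The analysis was extended by Basalyga and Rattray (2003) and by Wang and Lu (2017). Rigorous bounds of this type for stochastic gradient descent are due to Ben Arous et al. (2021) and Barzilai and Shamir (2026). All of this work takes a fresh example at each iteration.

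Other updates are known to be faster. Smoothing the contrast function reduces the number of examples to about $N^2$ (Damian et al., 2023; Ricci et al., 2025), and low-degree bounds suggest that efficient ICA algorithms cannot in general use fewer (Auddy and Yuan, 2023). The gain comes from using the length of the input (see Joshi et al., 2025), an idea which goes back to the norm-weighted covariance matrix of Cardoso (1989). A Hebbian update does not compute this length.

In this paper the update is left as it is, and each example is presented several times in a row. The output then depends on the length of the input through the preceding weight changes. It is shown that a suitable sequence of learning rates isolates this dependence, and that the cost of doing so separates the non-linearities by powers of $N$. For one bounded symmetric source of negative kurtosis, with normalisation once per example, the optimal costs of escape are as follows.

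| Non-linearity | Presentations per example | Examples | Iterations |
|---|---|---|---|
| linear | $2$ | $\Theta(N^2\log N)$ | $\Theta(N^2\log N)$ |
| sigmoid, rates $\ge -1/N$ | $\Theta(\sqrt N)$ | $\Theta(N^2\log N)$ | $\Theta(N^{5/2}\log N)$ |
| cubic | any number | $\ge N^{3-o(1)}$ | $\ge N^{3-o(1)}$ |

The lower bounds allow the rates and the number of presentations to be adapted to all earlier examples. The figure of about $N^2$ examples is not new for ICA. The new results are that Hebbian steps alone attain it, the number of steps they need, and the impossibility of attaining it with the cubic rule.

The closest earlier work concerns supervised learning, where reusing examples helps because it implicitly transforms the labels (Dandi et al., 2024; Arnaboldi et al., 2024; Lee et al., 2024). There are no labels in ICA, so that mechanism is unavailable. Wiegerinck and Heskes (1996) studied the effect of dependent examples on plateaus. Steps of opposite sign which cancel to first order and leave a useful remainder were used in min-max optimisation by Shugart and Altschuler (2025).

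## 2 Data model

The examples are independent and already sphered,
$$
\mathbf x=\mathbf a s+\mathbf n,\qquad \mathbf n\sim\mathcal N(\mathbf 0,\mathbf I-\mathbf a\mathbf a^{\mathrm T}),
$$
where $\mathbf a\in\mathbb R^N$ is an unknown unit vector. The source $s$ is independent of $\mathbf n$. Its distribution is bounded, symmetric, of unit variance and independent of $N$. Its fourth cumulant is $\kappa=\langle s^4\rangle-3$. The uniform source simulated by Rattray (2002) has $\kappa=-6/5$.

For a unit weight vector $\mathbf w$ define
$$
R=\mathbf w^{\mathrm T}\mathbf a,\quad r=R\sqrt N,\quad y=\mathbf w^{\mathrm T}\mathbf x,\quad \lambda=1+\varepsilon=|\mathbf x|^2/N,\quad p=|\mathbf x|^2-y^2 .
$$
One can then write
$$
y=Rs+\sqrt{1-R^2}\,z,\qquad |\mathbf x|^2=s^2+z^2+\chi^2_{N-2}, \tag{1}
$$
with $s$, the standard normal $z$ and the chi-squared variable independent.

Angled brackets denote averages. The norm $\|\cdot\|_j$ is the $L^j$ norm over one example, with $j=2$ if omitted. Uniformly in $R$, the variable $y$ has sub-Gaussian tails and $\|\varepsilon\|_j=O(N^{-1/2})$. Also $\Pr(|\varepsilon|>t)\le2e^{-cNt^2}$ for $0<t\le1$. Throughout, $N$ is large, and $c,C$ are positive constants which do not depend on $N$ and may change between appearances.

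## 3 Algorithm

A *schedule* is a finite sequence of real numbers $\mu_1,\dots,\mu_L$ with $L\ge1$. An example is processed by setting $\mathbf w_0=\mathbf w$ and
$$
\mathbf w_j=\mathbf w_{j-1}+\frac{\mu_j}{N}\,\phi(\mathbf w_{j-1}^{\mathrm T}\mathbf x)\,\mathbf x\quad(j=1,\dots,L),\qquad \mathbf w'=\frac{\mathbf w_L}{|\mathbf w_L|}. \tag{2}
$$
This counts as $L$ iterations. The sign which selects Hebbian or anti-Hebbian learning is included in $\mu_j$. For $L=1$ this is the usual one-unit rule, with explicit normalisation in place of the feedback term in Rattray (2002). The initial weight vector is uniform on the sphere.

For fixed $\rho\in(0,1)$, let $T_{\rm ex}$ be the number of examples processed when $|R|$ first reaches $\rho$. Let $T_{\rm it}$ be the number of iterations spent on these examples.

Three kinds of function $\phi$ are considered.

- The *linear* function is $\phi(y)=y$.
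- A *sigmoid* is odd and bounded, has three bounded continuous derivatives, and satisfies $\phi'(0)=1$ and $\phi''(y)<0$ for $y>0$. An example is $\tanh y$.
- A *power* is $\phi(y)=\mathrm{sign}(y)|y|^d$ with $d\ge0$ and $d\ne1$. Examples are $y^3$ and $\mathrm{sign}(y)$.

A schedule is *without overshoot* if every $\mu_j\ge-1$. For a sigmoid this means that no step reverses the sign of the output when $|\mathbf x|^2\le N$.

## 4 Dynamics for large input dimension

While one example is being presented, the outputs $y_j=\mathbf w_j^{\mathrm T}\mathbf x$ obey a scalar recursion which determines the total weight change,
$$
y_j=y_{j-1}+\lambda\mu_j\phi(y_{j-1}),\qquad \mathbf w_L=\mathbf w+\frac GN\,\mathbf x,\qquad G(y,\lambda)=\frac{y_L-y}{\lambda}. \tag{3}
$$
After normalisation one has exactly
$$
r'^2-r^2=\frac{Y}{1+(2Gy+\lambda G^2)/N},\qquad Y=2RG(s-Ry)-R^2\lambda G^2+\frac{G^2s^2}{N}. \tag{4}
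$$
The three terms of $Y$ are the signal, the trapping force and the diffusion. Since $G$ depends only on $y$ and $\lambda$, the mean signal is $2R\langle G\delta\rangle$, where
$$
\delta(y,\lambda)=\langle s-Ry\mid y,\lambda\rangle .
$$
The following expansion is derived in appendix A.

**Lemma 1.** *Uniformly in $R$,*
$$
\left\|\delta-\tfrac12\kappa Ry\varepsilon\right\|\le C\left(|R|^3+|R|/N\right)+e^{-cN}. \tag{5}
$$

Near the initial conditions $R$ is of order $N^{-1/2}$. The leading term of $\delta$ is then of order $N^{-1}$, while the remainder is $O(N^{-3/2})$. To use the leading term fully, $G$ must change by a finite fraction of itself when $\lambda$ changes by $N^{-1/2}$. This will be arranged by making the presentations almost cancel at $\lambda=1$.

### 4.1 Escape with a linear unit

Take $\phi(y)=y$ and the schedule $(-1/(k+1),\,1/k)$, where $k$ is a positive integer. Since
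$$
\Big(1-\frac{\lambda}{k+1}\Big)\Big(1+\frac\lambda k\Big)=1-\frac{\lambda\varepsilon}{k(k+1)}, \tag{6}
$$
one finds $G=-\varepsilon y/(k(k+1))$. Unlearning an example and then relearning it therefore performs one step of Oja's (1982) rule on Cardoso's weighted covariance matrix. The sign is the one appropriate to $\kappa<0$.

For $\kappa>0$ use the schedule
$$
(-1-b,\ -1-b,\ b^{-2}-1),\qquad 1<b<2. \tag{7}
$$
Its multiplier $\prod_j(1+\lambda\mu_j)$ equals one at $\lambda=1$. The derivative there is $3+2/b-b^2$, which can take any value in $(0,4)$.

**Theorem 1.** *Let $\phi$ be linear, $\kappa\neq0$ and $\rho<1$. There is a schedule independent of $N$ which, used for every example, gives $\langle T_{\rm it}\rangle=O(N^2\log N)$. It has $L=2$ if $\kappa<0$ and $L=3$ if $\kappa>0$.*

### 4.2 Escape with a sigmoid

For a sigmoid, two opposite steps leave a residue which depends on $y$, and this residue adds to the trapping force. The remedy is to take large steps only after the output has been driven into the region where $\phi$ is almost linear. For $\kappa<0$ this is done by the schedule
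$$
-\frac1n,\ -\frac1{n-1},\ \dots,\ -\frac1{k+1},\quad \frac1k,\ \frac1{k+1},\ \dots,\ \frac1{n-1},\quad \frac{B}{k\sqrt N}, \tag{8}
$$
where $B$ and $k$ are constants and $n=\lceil k^2\sqrt N\rceil$. The first part shrinks the output by a factor of about $k/n$ and the second restores it. The last step is an ordinary Hebbian step, which takes over once $R$ has grown.

For $\kappa>0$, the three steps (7) are inserted between the first two parts, with $3+2/b-b^2=2/k$, and the sign of the last step is reversed.

Let $f(R)=\langle\phi(y)(s-Ry)\rangle$ be the mean flow of the ordinary rule. Call $\rho$ *reachable* if $\kappa f(R)<0$ for $0<R\le\rho$, so that this flow has no fixed point on the way to $\rho$. When $\kappa\neq0$ all sufficiently small $\rho$ are reachable, and for the uniform source every $\rho<1$ is reachable.

**Theorem 2.** *Let $\phi$ be a sigmoid, $\kappa\ne0$ and $\rho$ reachable. For suitable $B$ and $k$ the above schedule, used for every example, has $L=O(\sqrt N)$ and gives*
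$$
\langle T_{\rm ex}\rangle=O(N^2\log N),\qquad \langle T_{\rm it}\rangle=O(N^{5/2}\log N).
$$
*If $\kappa<0$ then all $|\mu_j|\le\frac12$, so there is no overshoot.*

Both theorems and the statements about reachability are proved in appendix C.

### 4.3 Limits on other schedules

In the next result a new schedule, including its length, may be chosen before each example is drawn. The choice may depend on the whole past, and even on $\mathbf a$.

**Theorem 3.** *Fix the source distribution, $\phi$ and $\rho$. There is a constant $c>0$ such that, for any such choice of schedules, each of the following holds with probability tending to one as $N\to\infty$.*

*(a) For any measurable $\phi$, $\ T_{\rm ex}\ge cN^2\log N$.*

*(b) If $\phi$ is a power, $\ T_{\rm ex}\ge N^3/(\log N)^{16}$.*

*(c) If $\phi$ is a sigmoid and all schedules are without overshoot, $\ T_{\rm it}\ge cN^{5/2}\log N$. If in addition all schedules have $L\le c\sqrt N$, then $T_{\rm ex}\ge N^3/(\log N)^{16}$.*

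The proof is in appendix D. The argument for (a) applies to every rule which turns $\mathbf w$ in the plane of $\mathbf w$ and $\mathbf x$ through an angle determined by $y$ and $|\mathbf x|$. It therefore also covers rules of this form which compute the length explicitly.

Parts (b) and (c) have different causes. For a power, changing $\lambda$ is equivalent to rescaling $y$. A rescaling by $1+O(N^{-1/2})$ has little effect on a Gaussian variable, however complicated the map applied to it.

For a sigmoid, concavity gives every discretisation error the same sign in a suitable coordinate, so later steps cannot undo earlier errors. A finite excursion made in $L$ steps leaves $G$ at least of order $1/L$. The trapping force then exceeds the signal unless $L$ is at least of order $\sqrt N$.

## 5 Conclusion

The $N^3$ time-scale of Hebbian ICA can be reduced without altering the Hebbian step, by repeating each example under a prescribed cycle of learning rates. The attainable reduction depends on the non-linearity. The cubic and $\tanh$ rules, which scale identically with a single presentation, differ by a factor of $N^{1-o(1)}$ or more in the number of examples they need. The fastest unit is the linear one, whose ordinary mean flow vanishes on sphered data.

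Some questions remain open. The proof of theorem 3(c) relies on the absence of overshoot. When overshoot is allowed, as in the construction for $\kappa>0$, the optimal number of iterations for a sigmoid is only shown to lie between $N^2\log N$ and $N^{5/2}\log N$ in order. The results also do not cover several projections, normalisation between presentations, or returning to an example after others have been seen.

## Appendix A. Conditional mean of the source

Let $q=|\mathbf x|^2$, and let $\chi$ be the chi-squared density with $N-2$ degrees of freedom. By (1), the density of $(y,q)$ given $s$ is
$$
\frac{\chi(q)\,e^{s^2/2}}{\sqrt{2\pi(1-R^2)}}\Big(1-\frac{s^2+z^2}{q}\Big)_+^{(N-4)/2},\qquad s^2+z^2=y^2+\frac{(s-Ry)^2}{1-R^2}. \tag{9}
$$

The left side of (5) is bounded, so one may assume $R^2\le\frac12$. The event $p\notin[N/2,2N]$ contributes at most $e^{-cN}$. Put $t=Ry$. Where $|t|>1$, both $\delta$ and $t\varepsilon$ are bounded in magnitude by $C|t|^3(1+|\varepsilon|)$, which contributes $C|R|^3$.

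In the remaining region put $\beta=(N-4)/((1-R^2)p)$. By (9), the conditional distribution of $s$ is its prior reweighted by $e^\Psi$, where
$$
\Psi(s,t)=\frac{s^2}2+\frac{N-4}{2}\log\Big(1-\frac{\beta(s-t)^2}{N-4}\Big).
$$
The function $\Psi$ and its first three derivatives in $t$ are uniformly bounded. At fixed $\beta$ write $\delta=H(t)$. Then $H$ has a bounded third derivative, and it is odd because the source is symmetric. Hence $\delta=H'(0)t+O(|t|^3)$.

At $t=0$ one has $\Psi=(1-\beta)s^2/2+O(1/N)$ and $\partial_t\Psi=\beta s+O(1/N)$. Using $\mathrm{Var}(s^2)=\kappa+2$,
$$
H'(0)=\beta\,\frac{\langle s^2e^{(1-\beta)s^2/2}\rangle}{\langle e^{(1-\beta)s^2/2}\rangle}-1+O(1/N)=\frac\kappa2(1-\beta)+O\big((1-\beta)^2+1/N\big).
$$
Now $1-\beta=\tilde\varepsilon+O(\tilde\varepsilon^2+R^2+1/N)$, where $\tilde\varepsilon=p/N-1=\varepsilon-y^2/N$. It follows that
$$
\left|\delta-\tfrac12\kappa Ry\varepsilon\right|\le C|Ry|\left[\tilde\varepsilon^2+(1+y^2)(R^2+1/N)\right].
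$$
Taking the $L^2$ norm proves lemma 1. ∎

## Appendix B. A single sigmoid step

By oddness it is enough to consider $y>0$, where $0<\phi(y)<y$ and $0<\phi'(y)<1$. Introduce the coordinate
$$
\xi(y)=\log y+\int_0^y\Big(\frac1{\phi(t)}-\frac1t\Big)\mathrm dt ,
$$
which equals $\log\sinh y$ for $\phi=\tanh$. It maps $(0,\infty)$ onto $\mathbb R$, and $\mathrm dy/\mathrm d\xi=\phi(y)$. Also $\log y\le\xi\le C(1+y)$, and $\xi=\log y+O(y^2)$ for small $y$.

For $h\ge-1$, write the map $y\mapsto y^h=y+h\phi(y)$ as $\xi\mapsto Z_h(\xi)$. Then
$$
\partial_\xi Z_h-1=\frac{\phi(y)+\phi'(y)(y^h-y)-\phi(y^h)}{\phi(y^h)},\qquad \partial_hZ_h=\frac{\phi(y)}{\phi(y^h)}. \tag{10}
$$
The first numerator is the gap between a concave function and its tangent. It is non-negative and increases as $h$ moves away from zero. If $y$ lies in a compact subset of $(0,\infty)$ and $|h|\le\frac12$, the gap is at least $ch^2$. Since $\phi$ is bounded, for every $h\ge-1$,
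$$
\partial_\xi Z_h\ge1\ \text{ everywhere},\qquad \partial_\xi Z_h\ge1+c\min(h^2,1)\ \text{ for $\xi$ in a fixed compact set}. \tag{11}
$$

Next let $|h|\le\frac34$. Then $y/4\le y^h\le2y$, so $\phi(y^h)\ge\phi(y)/4$ by concavity. Also $|\phi(y^h)-\phi(y)|\le|h|\phi(y)$. Equation (10) now gives, for all $\xi$,
$$
|\partial_\xi Z_h-1|\le Ch^2,\qquad|\partial_hZ_h-1|\le4|h|,\qquad|Z_h-\xi-h|\le2h^2 . \tag{12}
$$

Finally,
$$
\partial_hZ_h-\frac1{1+h}=\frac{\phi(y)}{(1+h)\phi(y^h)}\int_0^h\big[1-\phi'(y+t\phi(y))\big]\mathrm dt .
$$
Since $0\le1-\phi'(y)\le\min(1,Cy^2)$ and $y\le e^\xi$, integration gives
$$
|Z_h-\xi-\log(1+h)|\le Ch^2\min(1,e^{2\xi})\qquad(|h|\le\tfrac34). \tag{13}
$$

## Appendix C. Upper bounds on the escape time

### C.1 A sufficient condition

Suppose that, uniformly in $|R|\le\rho$,
$$
\|G\|_j=O(N^{-1/2})\ \text{ for every }j,\qquad \langle Y\rangle\ge c_0(1+r^2)/N^2, \tag{14}
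$$
with $c_0>0$. It will be shown that $\langle T_{\rm ex}\rangle=O(N^2\log N)$.

Let $V=\log(A+r^2)$, where $A\ge1$ is a constant. By Hölder's inequality $\langle Y^2\rangle\le C(1+r^2)/N^2$. The event
$$
|G|\le N^{-2/5},\qquad|y|\le N^{1/10},\qquad\lambda\le2
$$
fails with probability smaller than any power of $1/N$. On this event the denominator in (4) is $1+O(N^{-13/10})$, and $X=(r'^2-r^2)/(A+r^2)$ satisfies $|X|\le\frac12$. Replacing the denominator by one changes the mean of $r'^2-r^2$ on this event by $O(\|Y\|N^{-13/10})=o((1+r^2)/N^2)$.

Use $\log(1+X)\ge X-X^2$ on the event, and $0\le V\le\log(A+N)$ off it. This gives
$$
\langle\Delta V\rangle\ge\frac{1+r^2}{N^2(A+r^2)}\Big(\frac{c_0}2-\frac CA\Big)-O(N^{-10}).
$$
For large $A$ the right side is at least $c/N^2$. Optional stopping then yields $\langle T_{\rm ex}\rangle\le c^{-1}N^2\log(A+N)$.

### C.2 Proof of theorem 1

Both schedules of section 4.1 give $G=(c_1\varepsilon+c_2\varepsilon^2)y$, where $c_1\kappa>0$ and $|c_1|$ can be made arbitrarily small. Choose $|c_1|<|\kappa|(1-\rho^2)$.

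By (1), $y(s-Ry)$ equals $R(1-R^2)(s^2-z^2)$ plus a term odd in $z$. Also
$$
\langle\varepsilon(s^2-z^2)\rangle=\kappa/N,\qquad\langle\varepsilon^2(s^2-z^2)\rangle=O(N^{-2}).
$$
Given $s$ and $z$, the variance of $\varepsilon$ is $2(N-2)/N^2$. Substituting in (4),
$$
\langle Y\rangle=\frac{2R^2}{N}\big[c_1\kappa(1-R^2)-c_1^2+o(1)\big]+\frac{2c_1^2\langle y^2s^2\rangle+o(1)}{N^2}.
$$
Since $\langle y^2s^2\rangle\ge1$, condition (14) holds. ∎

### C.3 Reachable overlaps

Let $\psi(t)=\langle\phi(t+\sqrt{1-R^2}\,z)\rangle$, an odd function. Gaussian integration by parts, followed by expansion in $Rs$, gives
$$
f(R)=(1-R^2)\langle s\psi(Rs)-R\psi'(Rs)\rangle=\tfrac16\kappa\langle\phi'''(z)\rangle R^3+O(R^5),
$$
as in Rattray (2002). Here $\langle\phi'''(z)\rangle=\mathrm{Cov}(\phi'(z),z^2)<0$, because $\phi'$ decreases with $|z|$. Thus small $\rho$ are reachable. Since $f$ is odd and continuous, for any reachable $\rho$,
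$$
-\mathrm{sign}(\kappa)\,Rf(R)\ge cR^4\qquad(|R|\le\rho). \tag{15}
$$

For the uniform source, integration by parts in $s$ gives
$$
f(R)=-\tfrac12R(1-R^2)\,\mathrm{Cov}\big(s^2,\psi'(Rs)\big).
$$
The function $\psi''$ is a Gaussian smoothing of $\phi''$, which is odd and negative on $(0,\infty)$. Hence $\psi''$ is also negative there, and $f(R)>0$ for $0<R<1$.

### C.4 Proof of theorem 2

Take an integer $k\ge\max(2,B)$, and take $N$ large enough that $n\le N$. The constants below do not depend on $B$ or $k$.

First let $\kappa<0$. Suppose that $y>0$, $|\varepsilon|\le1/\log N$ and $e^\xi\le N^{1/4}$. Write $\xi_j=\xi(y_j)$ and $P_j(\lambda)=\prod_{i\le j}(1+\lambda\mu_i)$. The schedule has $\sum\mu_j^2\le C$ and $\sum|\mu_j|\le C\log N$, so (13) gives
$$
\xi_j=\xi+\log P_j(\lambda)+O(1)=\xi+\log P_j(1)+O(1).
$$
Immediately before a step with rate $\pm1/i$ in the first two parts of (8), the product $P_j(1)$ equals $i/n$. The error (13) for that step is therefore at most $Ce^{2\xi}/n^2$, and there are fewer than $2n$ such steps.

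By (6), the logarithm of the multiplier for these two parts is
$$
\sum_{i=k}^{n-1}\log\Big(1-\frac{\lambda\varepsilon}{i(i+1)}\Big)=-\frac\varepsilon k+O(\varepsilon^2+1/n).
$$
Adding the last step by means of (12),
$$
\xi_L-\xi=-\frac{\mathrm{sign}(\kappa)}k\Big(\frac B{\sqrt N}-\varepsilon\Big)+O\Big(\varepsilon^2+\frac{1+e^{2\xi}}n\Big). \tag{16}
$$

If $\kappa>0$, the three inserted steps begin at an output of size at most $Ce^\xi/\sqrt N=o(1)$. Each multiplies the output by $(1+\lambda\mu_j)(1+O(e^{2\xi}/N))$, and the two changes of sign cancel. Together they add $2\varepsilon/k+O(\varepsilon^2+e^{2\xi}/N)$ to $\xi$. This is bounded, so the estimates for the other steps are unaffected and (16) again holds.

Since $\mathrm d^2y/\mathrm d\xi^2=\phi\phi'$ is bounded,
$$
y_L-y=\phi(y)(\xi_L-\xi)+O\big((\xi_L-\xi)^2\big).
$$
Negative $y$ are covered by oddness. All moments of $e^{\xi(|y|)}$ are bounded. The excluded event has probability smaller than any power of $1/N$, and $|G|=|\sum\mu_j\phi(y_{j-1})|\le C\log N$ always. It follows that
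$$
G=-\frac{\mathrm{sign}(\kappa)}k\Big(\frac B{\sqrt N}-\varepsilon\Big)\phi(y)+E,\qquad\|E\|_j\le\frac{C_j}{k^2\sqrt N}. \tag{17}
$$

Now $\langle\phi(y)\delta\rangle=f(R)$, and conditioning on $s$ and $z$ shows that $\langle y\phi(y)\varepsilon^2\rangle\ge c/N$. Lemma 1 gives $\|\delta\|\le C(|R|/\sqrt N+|R|^3)+e^{-cN}$. Combining (5), (15) and (17) with the Cauchy–Schwarz inequality,
$$
R\langle G\delta\rangle\ge(cB-C)\frac{R^4}{k\sqrt N}+\Big(c-\frac Ck\Big)\frac{R^2}{kN}-e^{-cN}.
$$
For large $k$, equation (17) and the same conditioning also give
$$
\langle\lambda G^2\rangle\le\frac{C(1+B^2)}{k^2N},\qquad\langle G^2s^2\rangle\ge\frac c{k^2N}.
$$
Fix $B$ so that $cB\ge C$, and then fix $k$ sufficiently large. The signal in (4) then dominates the trapping force and (14) holds. Finally $L\le2n+4$. ∎

## Appendix D. Lower bounds on the escape time

All constants in this appendix are independent of the schedule. Put $\ell=\log N$. In part (b) let $u=y\lambda^{1/(d-1)}$, and otherwise let $u=y$.

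Call an example *typical* if $|u|\le\ell$ and $|\varepsilon|\le\ell/\sqrt N$. For any $\mathbf w$ this fails with probability at most $e^{-c\ell^2}$. A subscript $*$ on an average or norm means that the integrand is set to zero for atypical examples. In sections D.1–D.4 it is assumed that $|r|\le N^{1/20}$.

### D.1 Change in a high moment

Processing an example turns $\mathbf w$ through the angle $\theta=\arg(1+Gy/N+\mathrm iG\sqrt p/N)$, so that
$$
r'=r\cos\theta+\zeta,\qquad\zeta=\sqrt{N/p}\,(s-Ry)\sin\theta .
$$
For typical examples $|\zeta|\le C_1|\sin\theta|$, with a constant $C_1\ge1$. Take an integer $1\le m\le N$ and put $r_{\rm lo}=4C_1m$. If $|r|<r_{\rm lo}$, a typical example gives $|r'|\le2r_{\rm lo}$. Until the end of section D.4, assume instead that $|r|\ge r_{\rm lo}$.

Then $|\zeta/r|\le|\sin\theta|/(4m)$, and Taylor's theorem gives
$$
(r'/r)^{2m}\le\cos^{2m}\theta+2m\,\frac\zeta r\,\cos^{2m-1}\theta+\frac{e^{1/2}}8\sin^2\theta .
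$$
Define
$$
g(\theta)=\sin\theta\cos^{2m-1}\theta,\qquad \omega^2=\langle\min(m\sin^2\theta,1)\rangle_*,\qquad J=\big\langle\sqrt{N/p}\;g(\theta)\,\delta\big\rangle_* .
$$
Since $\cos^{2m}\theta\le1-(1-e^{-1})\min(m\sin^2\theta,1)$, conditioning on $(y,\lambda)$ yields
$$
\langle(r'/r)^{2m}\rangle_*\le1-\tfrac25\omega^2+2m|J|/|r|. \tag{18}
$$

The function $g$ satisfies $|g|\le\min(|\sin\theta|,m^{-1/2})$ and $|g'|\le2$. In particular $\|g(\theta)\|_*\le\omega/\sqrt m$. Lemma 1 gives $\|\delta\|\le C|r|/N$ in the present range of $r$. Therefore, for any angle depending on $(y,\lambda)$,
$$
\langle(r'/r)^{2m}\rangle_*\le1-\tfrac25\omega^2+C\omega\sqrt m/N\le1+Cm/N^2 . \tag{19}
$$

Two further estimates for typical examples will be needed. First, the complex number defining $\theta$ differs from $1+\mathrm iG/\sqrt N$ by at most $C\ell|G|/N$. Hence
$$
\big|\theta-\arctan(G/\sqrt N)\big|\le\frac{C\ell}{\sqrt N}\min\Big(\frac{|G|}{\sqrt N},1\Big),\qquad|\sin\theta|\ge c\min\Big(\frac{|G|}{\sqrt N},1\Big). \tag{20}
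$$

Second, expand the logarithm of (9), using $s^2+z^2=s^2+y^2+O(|R|\ell)$ and $y=u(1+O(\ell/\sqrt N))$. On the typical set the density of $(u,q)$ is then
$$
\frac{e^{-u^2/2}}{\sqrt{2\pi}}\,\chi(q)\,\Big[1+O\big(|r|\ell^3/\sqrt N\big)\Big]. \tag{21}
$$

### D.2 Schedules which are insensitive to the length

Call a schedule *insensitive* if there is a function $\theta_0(u)$ such that
$$
\|\theta-\theta_0(u)\|_*\le C\ell N^{-1/2}\|\sin\theta\|_* . \tag{22}
$$

Under the density $\chi$, the integral of $\varepsilon$ over its typical range is $O(1/N)$. Since $|\varepsilon|\le\ell/\sqrt N$ in that range, (21) implies that for every function $F$,
$$
|\langle F(u)\varepsilon\rangle_*|\le C|r|\ell^4N^{-1}\|F(u)\|_* .
$$
For an insensitive schedule take $F(u)=u\,g(\theta_0(u))$. Using $\|\sin\theta\|_*\le\omega$ and $|g'|\le2$,
$$
\|F(u)\|_*\le C\ell\omega,\qquad\big\|\sqrt{N/p}\;g(\theta)y-F(u)\big\|_*\le C\ell^2N^{-1/2}\omega .
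$$
Consequently $|\langle\sqrt{N/p}\,g(\theta)y\varepsilon\rangle_*|\le C|r|\ell^5\omega/N$. Lemma 1 now gives $|J|\le C\omega|r|^3\ell^5N^{-3/2}$. Maximising (18) over $\omega$,
$$
\langle(r'/r)^{2m}\rangle_*\le1+Cm^2r^4\ell^{10}/N^3 . \tag{23}
$$

### D.3 Powers

In the variables $u_j=y_j\lambda^{1/(d-1)}$, recursion (3) becomes $u_j=u_{j-1}+\mu_j\phi(u_{j-1})$, which does not contain $\lambda$. Thus $G_0=u_L-u$ is a function of $u$ alone, and for typical examples
$$
G=\lambda^{-d/(d-1)}G_0(u)=G_0(u)\big[1+O(\ell/\sqrt N)\big].
$$
Multiplying $t$ by $1+O(\ell/\sqrt N)$ changes $\arctan t$ by $O(\ell N^{-1/2}\min(|t|,1))$. By (20), condition (22) holds with $\theta_0=\arctan(G_0/\sqrt N)$. Every schedule therefore obeys (23).

### D.4 Sigmoids

Consider a schedule without overshoot. Put $\tau_j=\sum_{i\le j}\mu_i$ and $v_j=\sum_{i\le j}\mu_i^2$. Let $D=\xi_L-\xi$, and let $\mathcal I$ be the interval $[\xi(1),\xi(2)]$.

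The following observation will be used twice. Let $0\le\Lambda\le2$. Suppose that for every $\lambda\in[\frac12,1]$ one has $|D|\ge c\Lambda$ on at least half of $\mathcal I$. Since $\mathrm dy/\mathrm d\xi$ is bounded below near $\mathcal I$, this gives $|G|\ge c\Lambda$ at the same points. By (20) and (21),
$$
|\sin\theta|\ge c\Lambda/\sqrt N\ \text{ on a set of typical examples of probability at least }c. \tag{24}
$$

*Small excursions.* Suppose that $v_L\le\frac14$ and all $|\tau_j|\le1$. Put $\Lambda=|\tau_L|+v_L$. For $\lambda\in[\frac12,\frac32]$, equation (12) gives
$$
|\xi_j-\xi-\lambda\tau_j|\le Cv_j. \tag{25}
$$
The quantities $e_j=\partial_\lambda\xi_j-\tau_j$ satisfy $e_0=0$ and
$$
e_j=(\partial_\xi Z)\,e_{j-1}+(\partial_\xi Z-1)\tau_{j-1}+\mu_j(\partial_hZ-1),
$$
with the derivatives evaluated at step $j$. By (12), $|e_j|\le(1+C\mu_j^2)|e_{j-1}|+C\mu_j^2$, so $|e_L|\le Cv_L$. Thus $|D|$ and $|\partial_\lambda D|$ are at most $C\Lambda$. Since $\mathrm dy/\mathrm d\xi$ is bounded, $|\partial_\lambda G|\le C\Lambda$ for all $y$.

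For $\xi\in\mathcal I$, equation (25) keeps all $\xi_j$ in a fixed compact set. The chain rule and (11) give $\partial_\xi D\ge cv_L$, so $|D|\ge cv_L$ on at least half of $\mathcal I$. Also $|D|\ge|\tau_L|/2-Cv_L$ by (25). Together these give $|D|\ge c\Lambda$ on that half, and (24) implies $\|\sin\theta\|_*\ge c\Lambda/\sqrt N$.

Take $\theta_0=\arctan(G(y,1)/\sqrt N)$. By (20) and the bound on $\partial_\lambda G$,
$$
|\theta-\theta_0|\le C\ell N^{-1/2}\big(|\sin\theta|+\Lambda/\sqrt N\big).
$$
The schedule is therefore insensitive and obeys (23).

*Large excursions.* Otherwise let $j$ be the first index with $v_j>\frac14$ or $|\tau_j|>1$. Then
$$
\sum_{i\le j}\min(\mu_i^2,1)\ge\frac1{4L}.
$$
This is immediate if some $|\mu_i|\ge1$ with $i\le j$, or if $v_j>\frac14$. In the remaining case it follows from $v_j\ge\tau_j^2/L$.

Let $\xi\in\mathcal I$ and $\lambda\in[\frac12,1]$. Equation (25) holds up to index $j-1$, so each of the first $j$ steps starts in a fixed compact set. The second inequality of (11) applies to these steps, and the first applies to all later ones. Hence $\partial_\xi D\ge c/L$, and (24) holds with $\Lambda=1/L$. This gives
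$$
\omega\ge\frac{c\sqrt m}{L\sqrt N}.
$$
There is therefore a constant $c_*>0$, independent of $m$, such that the middle expression in (19) is at most one whenever $L\le c_*\sqrt N$.

Combining the two cases, every schedule without overshoot and with $L\le c_*\sqrt N$ obeys (23).

### D.5 Proof of theorem 3

Fix a level $r_{\rm hi}\le N^{1/20}$. Let $r_t$ be the value of $r$ after $t$ examples, and let $T$ be the first $t$ with $|r_t|>r_{\rm hi}$. Then $T\le T_{\rm ex}$. For $t<T$ the preceding estimates give, conditionally on the past and on the chosen schedule,
$$
\langle r_{t+1}^{2m}\rangle_*\le(1+\gamma_t)\,r_t^{2m}+(2r_{\rm lo})^{2m}.
$$
One may always take $\gamma_t=Cm/N^2$. For a schedule obeying (23) one may take $\gamma_t=Cm^2r_{\rm hi}^4\ell^{10}/N^3$.

Put $\Gamma_t=\sum_{i<t}\gamma_i$. The process
$$
e^{-\Gamma_t}\,r_t^{2m}\,\mathbf 1\{\text{the first }t\text{ examples are typical}\}-t\,(2r_{\rm lo})^{2m},
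$$
stopped at $T$, is a supermartingale. Uniform initialisation gives $\langle r_0^{2m}\rangle\le(2m)^m\le(2r_{\rm lo})^{2m}$. Stopping at $\min(T,N^3)$ and applying Markov's inequality, for any $\Gamma$,
$$
\Pr(T\le N^3,\ \Gamma_T\le\Gamma)\le e^\Gamma(N^3+1)\Big(\frac{2r_{\rm lo}}{r_{\rm hi}}\Big)^{2m}+N^3e^{-c\ell^2}. \tag{26}
$$

First take $m=50$, $r_{\rm hi}=N^{1/20}$ and $\Gamma=\log N$. The right side of (26) is $O(1/N)$. With $\gamma_t=C/N^2$, the event $T_{\rm ex}<cN^2\log N$ implies $T\le N^3$ and $\Gamma_T\le\log N$ when $c$ is small. This proves (a).

For a sigmoid without overshoot, keep the same parameters. A schedule of length $L_t\le c_*\sqrt N$ allows $\gamma_t=C\ell^{10}N^{-14/5}$, and a longer one allows $\gamma_t=C/N^2$. In both cases $\gamma_t\le CL_tN^{-5/2}$, so $\Gamma_T\le CT_{\rm it}N^{-5/2}$. Since also $T\le T_{\rm it}$, the first statement of (c) follows.

Finally take $m=\lceil2\ell\rceil$ and $r_{\rm hi}=2e\,r_{\rm lo}=O(\ell)$. Under the hypotheses of (b), or of the second statement of (c), every schedule obeys (23), and so $\gamma_t\le C\ell^{16}/N^3$. The event $T_{\rm ex}<N^3/\ell^{16}$ then implies $\Gamma_T\le C$. By (26) its probability is at most
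$$
e^C(N^3+1)e^{-2m}+N^3e^{-c\ell^2}=O(1/N).\qquad∎
$$
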